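\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}

\begin{document}

\title{On Investment-Consumption with Insurable Regime-Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
An investor has utility $x^\gamma/\gamma$, with $\gamma<1$ and $\gamma\neq0$, and a horizon $T$. Her discount rate takes $N$ values according to the state of a finite Markov chain, and she follows the unique linear subgame perfect strategy. We ask how much she can lose, relative to commitment, if changes of regime can be insured at actuarially fair prices. The worst case is taken over chains with any number of states and over all continuous market coefficients, with interest rates of either sign. If $N\gamma\le1$, she keeps the equivalent of at least a fraction $e^{-\Gamma T}$ of her wealth, and we find the best constant $\Gamma$. If $N\gamma>1$, the worst-case fraction is zero from a finite horizon on. For two rates $\rho_1<\rho_2$ and $\gamma>1/2$ we compute the fraction exactly. It vanishes if and only if $(\rho_2-\rho_1)T\ge-2\log(2\gamma-1)$. When $N\gamma>1$ and the discount rates are suitably chosen, the same collapse is possible with any given Black--Scholes coefficients. Without insurance it never occurs.

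\section{Introduction}

In the consumption and investment problem of \cite{Mer}, a new security cannot hurt the investor, because she is free to ignore it. This argument fails when her preferences change over time, since she cannot make her future selves ignore it. Following \cite{Str} and \cite{EkePir}, such an investor is described by a subgame perfect strategy.

Pirvu and Zhang \cite{PZ11} let the discount rate depend on a market regime. At each instant the investor applies the current rate to the whole future. Their later paper \cite{PZ14} revises the equilibrium equations so that each regime is valued at each rate, and we use that formulation. A general theory of time inconsistent switching systems is given in \cite{MeiYong}. In \cite{PZ11} and \cite{PZ14} regime risk is not traded, although \cite{PZ11} recalls that Guo \cite{Guo} completes such markets with contracts on the next change of state. In this model those contracts let the investor bet on her own future impatience. We ask how much such bets can cost her when they are fairly priced.

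It is known that new markets can do harm. See \cite{Hart} for general equilibrium and \cite{Lai} for the loss of commitment devices. It is also known that sophisticated behavior can be very inefficient \cite{OR}, \cite{Zhang}. In the other direction, \cite{LY} shows that competitive markets exclude Dutch books against time inconsistent consumers. The closest worst-case result we know is in \cite{KOR}: in a shortest path problem, the cost ratio of a sophisticated agent is at most her present bias parameter, whatever the size of the graph. One might expect a similar bound here. Every bet is fair, every self is risk averse and foresees the behavior of the others, and their valuations of any plan agree up to a fixed factor.

We show that such a bound holds for all horizons if and only if $N\gamma\le1$, where $N$ is the number of discount rates and $1-\gamma$ is the relative risk aversion. In that case we find the exact exponential rate of the worst loss. If $N\gamma>1$, then on a fixed, sufficiently long horizon fair insurance can cost every self the equivalent of almost all its wealth. The number of regimes is not bounded in these statements. To our knowledge, neither the question nor these results have appeared before.

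A heuristic explains the threshold. Let $\gamma>0$, and suppose each self can find an unlikely event that only it values. If it optimally stakes a fraction $\theta$ of wealth on that event, its own expected utility is multiplied by $(1-\theta)^{\gamma-1}$, and that of every other self by $(1-\theta)^{\gamma}$. After each self has had a turn, all utilities are multiplied by $(1-\theta)^{N\gamma-1}$. Insurance thus turns wealth into a common pool, and the same threshold is familiar from common pool games such as \cite{TL}. Our selves have no such private events, since they disagree only about dates. The work lies in measuring how far this disagreement can replace them.

The proofs rest on one observation: each self has its own coordinates in which its part of the equilibrium system is linear. The attainable values are therefore convex in $N$ coordinate systems at once. The idea of studying such a set through functions with several concavity properties is borrowed from \cite{Bur} and \cite{AH}.

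Section 2 sets up the model and Section 3 states the main results. Section 4 evaluates them at the parameters of \cite{PZ11}. Section 5 compares the markets with and without insurance. The proofs are in the Appendix.

\section{The Model}

\subsection{The Financial Market}
Let $W$ be a Brownian motion and $J$ an independent Markov chain on a finite set $\mathcal S$, with generator $[\lambda_{ij}]$. The chain need not be irreducible. We use the augmented filtration of $(W,J)$. In regime $i$ a bank account pays the rate $r(t,i)$, and a stock has excess return $\mu(t,i)$ and volatility $\sigma(t,i)>0$. These functions are continuous on $[0,T]$. Unlike \cite{PZ11}, we put no sign restriction on the returns.

In regime $i$ the investor may also buy or sell contracts that pay one unit if the chain jumps to $j$. The premium is paid at the fair rate $\lambda_{ij}$. We write $M_j$ for the compensated number of jumps into $j$.

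\subsection{Investment-consumption strategies and wealth processes}
A strategy is a triple $u=(\pi,c,y)$. Here $\pi$ is the fraction of wealth in the stock, $c$ is consumption per unit of wealth, and $y_j$ is the factor by which wealth is multiplied at a jump to $j$. Wealth satisfies
\[
\frac{dX(t)}{X(t-)}=(r+\mu\pi-c)\,dt+\sigma\pi\,dW(t)+\sum_{j}(y_j-1)\,dM_j(t).
\]
We set $y_j=1$ when a jump to $j$ is impossible. The market \emph{without insurance} is obtained by imposing $y\equiv1$.

\begin{definition}
A strategy is admissible if it is predictable and $\pi$, $\log c$, $\log y_j$ are bounded. It is linear if it has the form $u(t,J(t-))$ with each $u(\cdot,i)$ deterministic and continuous.
\end{definition}

\subsection{The discount rate}
Fix $N\ge2$ rates $0<\rho_1<\dots<\rho_N$, and put $\Delta=\rho_N-\rho_1$. A map $\nu:\mathcal S\to\{1,\dots,N\}$ assigns the rate $\rho_{\nu(i)}$ to regime $i$. We say that \emph{self} $\nu(i)$ decides in regime $i$. By a \emph{market} we mean a choice of $\mathcal S$, $[\lambda_{ij}]$, $\nu$, $r$, $\mu$ and $\sigma$.

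\subsection{The Risk Criterion}
Let $U(x)=x^\gamma/\gamma$ with $\gamma<1$, $\gamma\ne0$. Throughout,
\[
p=\frac{\gamma}{1-\gamma},\qquad q=1+p=\frac1{1-\gamma},\qquad
a=\gamma\Big(r+\frac{\mu^2}{2(1-\gamma)\sigma^2}\Big).
\]
For a rate $\rho$, given $X(t)=x>0$ and $J(t)=i$, set
\[
\Theta^\rho(t,x,i,u)=\E_t^{x,i}\Big[\int_t^Te^{-\rho s}U(c(s)X(s))\,ds+e^{-\rho T}U(X(T))\Big].
\]
Self $n$ uses $\Theta^{\rho_n}$. This is the criterion of \cite{PZ11} multiplied by $e^{-\rho_nt}$. For a fixed strategy, $\Theta^\rho/U(x)$ is the integral of $e^{-\rho s}$ against a positive measure on $[t,T]$ that does not depend on $\rho$. Hence
\begin{equation}\label{ratio}
1\le\frac{e^{\rho t}\,\Theta^\rho}{e^{\rho't}\,\Theta^{\rho'}}\le e^{(\rho'-\rho)(T-t)}\qquad\text{for }\rho<\rho',
\end{equation}
and the first inequality is strict for $t<T$.

\section{The Main Result}

\subsection{The subgame perfect trading strategies}
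We use the equilibrium notion of \cite{EkePir}, in feedback form.

\begin{definition}
A linear strategy $\bar u$ is subgame perfect if for all $t<T$, $x>0$, $i\in\mathcal S$ and all admissible $u$,
\[
\liminf_{\epsilon\downarrow0}\frac{\Theta^{\rho_{\nu(i)}}(t,x,i,\bar u)-\Theta^{\rho_{\nu(i)}}(t,x,i,u^\epsilon)}{\epsilon}\ge0,
\]
where $u^\epsilon$ equals $u$ on $[t,t+\epsilon]$ and $\bar u$ afterwards.
\end{definition}

\subsection{The value function}
For a linear strategy we have $\Theta^\rho=f^\rho(t,i)U(x)$ with $f^\rho>0$. Write $f_n=f^{\rho_n}$.

\begin{lemma}\label{exist}
Every market, with or without insurance, has exactly one linear subgame perfect strategy. With insurance, and with $n=\nu(i)$, it is
\begin{equation}\label{policy}
\bar\pi=\frac{\mu}{(1-\gamma)\sigma^2},\qquad
\bar c=\Big(\frac{e^{-\rho_nt}}{f_n(t,i)}\Big)^q,\qquad
\bar y_j=\Big(\frac{f_n(t,j)}{f_n(t,i)}\Big)^q\quad(\lambda_{ij}>0).
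\end{equation}
For every $\rho$ its value satisfies $f^\rho(T,i)=e^{-\rho T}$ and
\begin{equation}\label{system}
\big(\partial_t+qa(t,i)\big)(f_n^pf^\rho)(t,i)+\sum_{j}\lambda_{ij}(f_n^pf^\rho)(t,j)+e^{-(p\rho_n+\rho)t}=0 .
\end{equation}
If self $k$ can commit, its optimal value with insurance is $g_k(t,i)U(x)$, where $G=g_k^q$ solves
\begin{equation}\label{commit}
\big(\partial_t+qa(t,i)\big)G(t,i)+\sum_j\lambda_{ij}G(t,j)+e^{-q\rho_kt}=0,\qquad G(T,i)=e^{-q\rho_kT}.
\end{equation}
\end{lemma}

The proof is in Appendix A. It shows more: no self gains by any admissible change of action in all of its own regimes over the whole horizon. The losses below are therefore not caused by the infinitesimal form of the definition. From now on $f^\rho$ refers to the subgame perfect strategy. The corresponding objects without insurance are $f_k^\circ$ and $g_k^\circ$.

\begin{remark}
It is suggested in \cite{PZ11} that jumps of consumption reveal jumps of the discount rate. With fair insurance this holds for the level $\bar cX$ in every market. At a jump from $i$ to $j$ at time $t<T$, with $n=\nu(i)$ and $m=\nu(j)$, the level is multiplied by
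$\big(e^{\rho_nt}f_n(t,j)\big)^q/\big(e^{\rho_mt}f_m(t,j)\big)^q$.
By \eqref{ratio}, this exceeds $1$ exactly when $\rho_m>\rho_n$.
\end{remark}

\subsection{The worst-case loss}
Given a market with insurance and an initial regime $i$, the \emph{efficiency} for self $k$ is
\[
\eta_k=\big(f_k(0,i)/g_k(0,i)\big)^{1/\gamma}\in(0,1].
\]
Thus self $k$ is indifferent between wealth $x$ without commitment and wealth $\eta_kx$ with it. By \eqref{ratio}, the efficiencies of two selves differ by a factor of at most $e^{\Delta T/|\gamma|}$. Let $\mathcal E_k(T)$ be the infimum of $\eta_k$ over all markets and initial regimes, for fixed $\gamma$, $T$ and $\rho_1,\dots,\rho_N$.

For a given $k$ define
\begin{equation}\label{Gamma}
\hat\rho=\begin{cases}\rho_k,&\gamma>0,\\[4pt]
\dfrac{\rho_k-\gamma\sum_n\rho_n}{1-N\gamma},&\gamma<0,\end{cases}
\qquad
\Gamma_k=\max\Big\{\sum_n(\hat\rho-\rho_n)^+,\ \sum_n(\rho_n-\hat\rho)^+\Big\}.
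\end{equation}

\begin{theorem}\label{main}
Let $k\in\{1,\dots,N\}$.
\begin{enumerate}
\item[(i)] If $N\gamma\le1$, then $\mathcal E_k(T)\ge e^{-\Gamma_kT}$ for all $T$, and
\[
\lim_{T\to\infty}T^{-1}\log\mathcal E_k(T)=-\Gamma_k .
\]
\item[(ii)] If $N\gamma>1$, and $d=\min_n(\rho_{n+1}-\rho_n)$, then $\mathcal E_k(T)=0$ for all
\[
T\ge T^*\triangleq\frac{2\Delta}{d^2}\log\frac{N-1}{N\gamma-1}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix B. Part (i) covers every $\gamma<0$. Its exponent adds up the disagreements of all the selves. For equally spaced rates, $\Gamma_k\ge\frac12\sum_n|\hat\rho-\rho_n|\ge N\Delta/8$. Part (ii) applies however close together the rates are. For $N\ge3$ we do not claim that $T^*$ is the shortest horizon with $\mathcal E_k(T)=0$.

\subsection{Two discount rates}
Let $N=2$ and $\gamma>1/2$, so that $p>1$. Define
\[
B(w)=\begin{cases}(p+1)w-(p-1),&0<w\le1,\\ w^p\big(p+1-(p-1)w\big),&w\ge1.\end{cases}
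\]
This function increases strictly up to $w^*=p/(p-1)$, where it equals $(w^*)^p$, and then decreases strictly. So there is a unique $\zeta>0$ with $B(\zeta)=B(e^{\Delta T}\zeta)$. The zeros of $B$ are $2\gamma-1$ and $1/(2\gamma-1)$. Hence $B(\zeta)>0$ exactly when $T<T^*$.

\begin{theorem}\label{two}
Let $N=2$ and $\gamma>1/2$, so that $T^*=\frac2\Delta\log\frac1{2\gamma-1}$. For $k=1,2$,
\[
\mathcal E_k(T)=\frac{p-1}{p}\,B(\zeta)^{1/p}>0\quad\text{if }T<T^*,\qquad
\mathcal E_k(T)=0\quad\text{if }T\ge T^*.
\]
\end{theorem}

The proof is in Appendix C.

\subsection{Constant market coefficients}
The worst cases above use widely varying interest rates. The threshold $N\gamma=1$ does not depend on this. Fix $T$ and positive constants $r,\mu,\sigma$, and consider only markets with these coefficients in every regime. A committed investor then buys no insurance and obtains Merton's value. Call the rates $\rho_1,\dots,\rho_N$ \emph{ruinous} if the infimum of the efficiency over these markets is zero. For $\gamma>0$ this means that every self's equilibrium utility can be brought arbitrarily close to $U(0)=0$. Put
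\[
\kappa_{mn}=\rho_m+p\rho_n-qa,\qquad Y_{mn}=\int_0^Te^{-\kappa_{mn}t}\,dt+e^{-\kappa_{mn}T}.
\]

\begin{theorem}\label{BS}
Fix $r,\mu,\sigma,T>0$.
\begin{enumerate}
\item[(i)] There exist $N$ ruinous rates if and only if $N\gamma>1$.
\item[(ii)] Let $\gamma>1/2$. Two rates are ruinous if
\begin{equation}\label{cross}
\frac{Y_{11}Y_{22}}{Y_{12}Y_{21}}\ge\frac1{(2\gamma-1)^2}.
\end{equation}
If $\rho_1<a<\rho_2$, this holds for all sufficiently large $T$.
\end{enumerate}
\end{theorem}

The proof is in Appendix D.

\section{Numerical Analysis}
One experiment in \cite{PZ11} has $\gamma=0.7$ and discount rates $0.3$ and $0.9$. Then $p=7/3$ and $T^*\approx3.054$. Theorem \ref{two} gives, to two decimals,
\begin{center}
\begin{tabular}{c|cccc}
$T$&$1$&$2$&$3$&$\ge T^*$\\ \hline
$\mathcal E_k(T)$&$0.87$&$0.59$&$0.15$&$0$
\end{tabular}
\end{center}
Now keep also the market coefficients of that experiment, $r=0.05$, $\mu=0.15$ and $\sigma=0.25$, and vary only the chain and the map $\nu$. Then $a=0.455$ and
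\[
(\kappa_{11},\kappa_{21},\kappa_{12},\kappa_{22})=\tfrac1{60}(-31,\,5,\,53,\,89).
\]
For $T=6$ we find $Y_{11}>63$, $Y_{22}>0.67$, $Y_{12}<1.14$ and $Y_{21}<5.33$. The left side of \eqref{cross} exceeds $6.9$, and the right side is $6.25$. These two rates are therefore ruinous.

\section{Insurance versus No Insurance}
Without insurance there is no threshold, and the loss has a bound that does not involve $N$.

\begin{lemma}\label{noins}
For every $N$, every $\gamma<1$ with $\gamma\neq0$, and every market,
\[
\big(f_k^\circ(0,i)/g_k^\circ(0,i)\big)^{1/\gamma}\ge e^{-(1+1/|\gamma|)\Delta T}.
\]
\end{lemma}

This lets us compare the two equilibria directly. Let $\mathcal I_k(T)$ be the infimum of $(f_k(0,i)/f_k^\circ(0,i))^{1/\gamma}$ over all markets and initial regimes. It measures, in units of wealth, the worst effect of opening the insurance market.

\begin{corollary}\label{harm}
If $N\gamma>1$ and $T\ge T^*$, then $\mathcal I_k(T)=0$. For ruinous rates the infimum is already zero over the markets of Theorem \ref{BS}. If $N\gamma\le1$, then
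\[
\limsup_{T\to\infty}T^{-1}\log\mathcal I_k(T)\le-\Gamma_k+(1+1/|\gamma|)\Delta .
\]
\end{corollary}

Both statements are proved in Appendix E. The last exponent is negative when $\gamma<0$, the rates are equally spaced and $N>8(1+1/|\gamma|)$. So fair insurance can also do unbounded harm when risk aversion exceeds one, but only as the horizon grows.

\section{Appendix}

\subsection{A. Proof of Lemma \ref{exist}}
For a vector $\phi=(\phi_i)$ and an action $u$, put
\begin{align*}
\mathcal H_i^\rho(t,\phi,u)={}&e^{-\rho t}c^\gamma+\gamma\big[r+\mu\pi-\tfrac12(1-\gamma)\sigma^2\pi^2-c\big]\phi_i\\
&+\sum_{j\ne i}\lambda_{ij}\big[y_j^\gamma\phi_j-(1-\gamma+\gamma y_j)\phi_i\big].
\end{align*}
Under an admissible strategy, every real power of $X$ has an integrable supremum. For $\phi$ of class $C^1$ in time, It\^o's formula gives
\begin{align}\label{ito}
\Theta^\rho(t,x,i,u)-\phi_i(t)U(x)=\E_t^{x,i}\Big[&\int_t^TU(X(s))\big(\phi'_{J(s)}(s)+\mathcal H^\rho_{J(s)}(s,\phi(s),u(s))\big)ds\nonumber\\
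&+\big(e^{-\rho T}-\phi_{J(T)}(T)\big)U(X(T))\Big].
\end{align}
So for a linear strategy $\bar u$, the function $f^\rho$ is the solution of the linear system
\begin{equation}\label{lin}
\partial_tf^\rho(t,i)+\mathcal H_i^\rho(t,f^\rho,\bar u(t,i))=0,\qquad f^\rho(T,i)=e^{-\rho T}.
\end{equation}

\emph{The equilibrium condition.} Take $\rho=\rho_{\nu(i)}$ and $\phi=f^\rho$ in \eqref{ito}. The gain from $u^\epsilon$ is
\[
\E_t^{x,i}\int_t^{t+\epsilon}U(X(s))\big[\mathcal H^\rho_{J(s)}(s,f^\rho,u)-\mathcal H^\rho_{J(s)}(s,f^\rho,\bar u)\big]ds .
\]
Constant deviations show that a subgame perfect $\bar u(t,i)$ must maximize $\mathcal H_i^\rho/\gamma$. Conversely, suppose it does. Then the integrand is nonpositive while $J(s)=i$. A jump in $[t,t+\epsilon]$ has probability $O(\epsilon)$, so the gain is at most $O(\epsilon^{3/2})$ by the Cauchy--Schwarz inequality. Also, if a self deviates only in its own regimes, the integrand in \eqref{ito} is nonpositive on all of $[t,T]$.

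The function $\mathcal H_i^\rho/\gamma$ is strictly concave in the action, and its maximizer is \eqref{policy}. Without insurance, $\bar y$ is replaced by $1$. Thus linear subgame perfect strategies correspond to positive solutions $(f_m(t,i))$ of the ODE system obtained by inserting the maximizer in \eqref{lin}. This system is locally Lipschitz, so it has a unique maximal positive solution.

\emph{The form \eqref{system}.} Let $n=\nu(i)$, $A=\bar c+\sum_{j\ne i}\lambda_{ij}(\bar y_j-1)$, and omit $t$. Then \eqref{lin} reads
\[
-\partial_tf^\rho(i)=(a-\gamma A+\lambda_{ii})f^\rho(i)+e^{-\rho t}\bar c^{\,\gamma}+\sum_{j\ne i}\lambda_{ij}\bar y_j^\gamma f^\rho(j).
\]
For $\rho=\rho_n$ this becomes $-\partial_tf_n(i)=(a+(1-\gamma)A)f_n(i)$. The terms in $A$ therefore cancel in the derivative of $f_n^pf^\rho$. Since $f_n(i)^p\bar c^{\,\gamma}=e^{-p\rho_nt}$ and $f_n(i)^p\bar y_j^\gamma=f_n(j)^p$, we obtain \eqref{system}.

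\emph{Global existence.} On any interval $[t,T]$ where the solution exists, it is the value of a linear strategy. By \eqref{ratio}, the ratios $f_m(t,j)/f_n(t,j)$ are bounded uniformly. With insurance, put $w_i=f_{\nu(i)}(t,i)^q$. Then \eqref{system} gives
\[
-Cw_i\le-w_i'\le C\Big(1+\sum_jw_j\Big)
\]
for a constant $C$. Without insurance, put $w_i=f_{\nu(i)}(t,i)$, so that
\[
-w_i'=aw_i+\sum_j\lambda_{ij}f_{\nu(i)}(t,j)+(1-\gamma)e^{-q\rho_{\nu(i)}t}w_i^{-p}.
\]
The left inequality again holds and bounds $w_i$ away from zero. The right one follows because $-p<1$. By Gronwall's inequality the solution stays in a compact subset of the open orthant, so it exists on $[0,T]$.

Finally, take $\nu\equiv k$. By \eqref{ito} the resulting strategy is optimal for self $k$, with or without insurance. With insurance, \eqref{system} at $\rho=\rho_k$ is \eqref{commit}.
\hfill$\square$

\subsection{B. Proof of Theorem \ref{main}}
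Fix $k$. For a positive vector $z$ put $P_nz=z_n^pz$. The map $P_n$ is a homeomorphism of the open orthant, with inverse $z\mapsto z_n^{-\gamma}z$. Let $f=(f_m)_m$ and $\ell(t)=(e^{-\rho_mt})_m$. Then \eqref{system} says that, for $n=\nu(i)$,
\begin{equation}\label{vector}
-\partial_tP_nf(t,i)=qa(t,i)P_nf(t,i)+\sum_j\lambda_{ij}P_nf(t,j)+P_n\ell(t).
\end{equation}
Put $\omega_n=\hat\rho-\rho_n$ for $1\le n\le N$. From \eqref{Gamma}, $|\omega_n|\le\Delta$ and
\begin{equation}\label{omega}
\Gamma_k=\sum_n\omega_n^++\Big(-\sum_n\omega_n\Big)^+,\qquad\text{and}\qquad\omega_k=\gamma\sum_n\omega_n\ \text{ if }\gamma<0 .
\end{equation}

\subsubsection*{Step 1. The lower bound in (i)}
In this step only, the vectors $f$ and $\ell$ may carry an extra coordinate $0$, for the rate $\hat\rho$. Equation \eqref{vector} remains true.

\begin{lemma}\label{bellman}
Let $\Phi$ be $C^1$ and homogeneous of degree $q$ on the open orthant, and put $H_n(z)=z_n^{-p}\Phi(z)$. Suppose that $\gamma H_n$ is concave for $n=1,\dots,N$, and that $\gamma\Phi(\ell(t))\ge\gamma e^{-q\rho_kt}$ on $[0,T]$. Then $\gamma\Phi(f(0,i))\ge\gamma g_k(0,i)^q$ in every market.
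\end{lemma}

\noindent Proof: The function $H_n$ is homogeneous of degree one. Hence $H_n(P_nz)=\Phi(z)$ and $\nabla H_n(z)\cdot z=H_n(z)$. By concavity, $\gamma\nabla H_n(z)\cdot z'\ge\gamma H_n(z')$. Take the scalar product of \eqref{vector} with $\gamma\nabla H_n(P_nf(t,i))$ and compare with \eqref{commit}. The difference $D=\gamma(\Phi(f)-G)$ satisfies
\[
-\partial_tD(t,i)\ge qa(t,i)D(t,i)+\sum_j\lambda_{ij}D(t,j),\qquad D(T,i)\ge0 .
\]
The Feynman--Kac formula gives $D\ge0$. \hfill$\square$

\medskip
Let $N\gamma\le1$ and take $\Phi(z)=\big(Cz_0^{1-N\gamma}\prod_{n=1}^Nz_n^\gamma\big)^q$ with $C>0$. Then $H_n$ is a positive multiple of $z_0^{q(1-N\gamma)}\prod_{m\ne0,n}z_m^p$, whose exponents sum to one. If $\gamma>0$ they are nonnegative, so $H_n$ is concave. If $\gamma<0$ exactly one is positive. Then $H_n$ is convex, because $H_n(z)\le h$ says that $z_0$ lies below a multiple of a weighted geometric mean of $h$ and the $z_m$. By \eqref{ratio}, at time $0$ we have $f_n/f_0\le e^{T\omega_n^+}$.

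For $\gamma>0$ we have $f_0=f_k$, and the lemma applies with $\log C=\gamma T(-\sum_n\omega_n)^+$. It gives
\[
g_k/f_k\le C\prod_n(f_n/f_0)^\gamma\le e^{\gamma\Gamma_kT}.
\]
For $\gamma<0$ take $C=1$, so that $\Phi(\ell(t))=e^{-q\rho_kt}$. The lemma and \eqref{omega} give
\[
f_k/g_k\le(f_k/f_0)\prod_n(f_n/f_0)^{|\gamma|}\le e^{|\gamma|\Gamma_kT}.
\]
In both cases $\eta_k\ge e^{-\Gamma_kT}$.

\subsubsection*{Step 2. Attainable values}
Let $\mathcal A_T$ be the set of $v\in(0,\infty)^N$ such that, along some sequence of markets and initial regimes,
\[
f(0,i)\to v,\qquad g_k(0,i)\to1,\qquad g_k^\circ(0,i)\to1 .
\]
Then
\begin{equation}\label{attain}
\mathcal E_k(T)\le v_k^{1/\gamma}\le1\qquad\text{for }v\in\mathcal A_T .
\end{equation}

\begin{lemma}\label{convex}
The set $\mathcal A_T$ contains $e^{\rho_kt}\ell(t)$ for every $t\in[0,T]$, and $P_n\mathcal A_T$ is convex for every $n$.
\end{lemma}

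\noindent Proof: Take a single regime, with self $k$ deciding and $\mu=0$. Then $f_k=g_k=g_k^\circ$. With $R(s)=\exp(p\int_0^sr)$, equation \eqref{vector} gives
\[
P_kf(0)=\int_0^TR(s)P_k\ell(s)\,ds+R(T)P_k\ell(T).
\]
Every positive $C^1$ function $R$ with $R(0)=1$ arises from some $r$. Choose a sequence with $R(T)\to0$ and with $R(s)\,ds$ converging weakly to a point mass of size $e^{q\rho_kt}$ at $t$. Then $f(0)\to e^{\rho_kt}\ell(t)$, whose $k$th coordinate is $1$.

Next take two markets with initial regimes $i_1,i_2$, and let $\alpha\in(0,1)$. To their disjoint union add a regime $i_0$ in which self $n$ decides, with any fixed coefficients. Let it jump to $i_1$ and $i_2$ at rates $\lambda\alpha$ and $\lambda(1-\alpha)$. The values in the old regimes do not change. In regime $i_0$, \eqref{vector} is a linear equation for $P_nf$. Variation of constants gives, as $\lambda\to\infty$,
\[
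P_nf(0,i_0)\to\alpha P_nf(0,i_1)+(1-\alpha)P_nf(0,i_2).
\]
By \eqref{commit}, $G(0,i_0)$ tends to the same average of its two values. Without insurance, self $k$ can commit to $\pi=0$, $c=1$ until the first jump and to the optimal strategy afterwards. By \eqref{lin}, the value of this plan tends to $[\alpha g_k^\circ(0,i_1)+(1-\alpha)g_k^\circ(0,i_2)]U(x)$. The optimum $g_k^\circ(0,i_0)U(x)$ lies between the value of this plan and $g_k(0,i_0)U(x)$.

Apply this construction to sequences defining $v,v'\in\mathcal A_T$, with $\lambda$ growing fast enough. Both commitment coefficients tend to $1$, and $P_nf(0,i_0)\to\alpha P_nv+(1-\alpha)P_nv'$. \hfill$\square$

\subsubsection*{Step 3. Proof of (ii)}

\begin{lemma}\label{pump}
Let $\gamma>0$, and let $\mathcal A\subset(0,\infty)^N$ be a set with every $P_n\mathcal A$ convex. On the cone $K=\{\theta v:\theta>0,\ v\in\mathcal A\}$ define
\[
\Psi(z)=\sup\{\theta^q:\ \theta>0,\ z/\theta\in\mathcal A\}\in(0,\infty].
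\]
Then $K$ is convex, and each $z_n^{-p}\Psi(z)$ is superadditive and homogeneous of degree one. If $v^1,\dots,v^N\in K$ and $z=\sum_nv^n$ satisfy
\begin{equation}\label{share}
\gamma\sum_nv^n_n/z_n\ge1,
\end{equation}
then $\Psi(z)=\infty$. That is, $\mathcal A$ contains arbitrarily small multiples of $z$.
\end{lemma}

\noindent Proof: The relation $z=\theta v$ is equivalent to $z=hP_nv$ with $h=\theta^qz_n^{-p}$. Thus
\[
z_n^{-p}\Psi(z)=\sup\{h>0:z\in hP_n\mathcal A\},
\]
and the first claims follow from the convexity of $P_n\mathcal A$.

Put $z^0=z$ and $z^n=z^{n-1}+\epsilon v^n$, so that $z^N=(1+\epsilon)z$. By superadditivity there is $b>0$, independent of $\epsilon>0$, with
\[
\Psi(z^n)\ge\big(1+\epsilon v^n_n/z^{n-1}_n\big)^p\,\Psi(z^{n-1})+b\epsilon .
\]
Combining these $N$ inequalities gives
\[
(1+\epsilon)^q\Psi(z)\ge\Psi(z)\prod_n\big(1+\epsilon v^n_n/z^{n-1}_n\big)^p+b\epsilon .
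\]
Suppose $\Psi(z)<\infty$. The terms of order $\epsilon$ give $q\Psi(z)\ge p\Psi(z)\sum_nv^n_n/z_n+b$. Since $p=\gamma q$, this contradicts \eqref{share}. \hfill$\square$

\medskip
Let $N\gamma>1$ and $T\ge T^*$. Apply the lemma to $\mathcal A_T$ and
\[
v^n_m=\exp\Big\{\frac{T}{2\Delta}\big[(\rho_N-\rho_m)^2-(\rho_n-\rho_m)^2\big]\Big\}.
\]
The vector $v^n$ is a multiple of $\ell(t_n)$, where $t_n=T(\rho_N-\rho_n)/\Delta\in[0,T]$. So $v^n\in K$. Moreover
\[
\frac{z_m}{v^m_m}=\sum_ne^{-T(\rho_n-\rho_m)^2/(2\Delta)}\le1+(N-1)e^{-Td^2/(2\Delta)}\le N\gamma .
\]
Hence \eqref{share} holds, and $\mathcal E_k(T)=0$ by \eqref{attain}.

\subsubsection*{Step 4. The rate in (i) is sharp}
We pass to a logarithmic scale, on which sums become maxima. Write $s\vee s'$ for the coordinatewise maximum, $e_n$ for the unit vectors and $\one=\sum_ne_n$. Let $\mathcal B$ be the set of limits $b=\lim_{T\to\infty}T^{-1}\log v^T\in\R^N$ with $v^T\in\mathcal A_T$. By Step 1 and \eqref{attain}, $0\le-b_k/\gamma\le\Gamma_k$ on $\mathcal B$. It remains to prove
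\begin{equation}\label{goal}
\sup_{b\in\mathcal B}(-b_k/\gamma)\ge\Gamma_k .
\end{equation}
Whenever the set below is nonempty, define
\[
V(s)=\sup\{-b_k/\gamma:\ b\in\mathcal B,\ s-b\in\R\one\},\qquad h_n(s)=qs_k+pV(s)-ps_n .
\]
We claim that if $V$ is defined at $s$ and $s'$, then it is defined at $s\vee s'$, and for each $n$
\begin{equation}\label{trop}
\gamma\, h_n(s\vee s')\ge\gamma\max\{h_n(s),h_n(s')\}.
\end{equation}
Indeed, let $b\in\mathcal B$ with $s-b\in\R\one$. Then
\[
T^{-1}\log P_nv^T\to b+pb_n\one=s-h\one,\qquad h=qs_k+p(-b_k/\gamma)-ps_n .
\]
Choose $b'$, $v'^T$ and $h'$ in the same way for $s'$. By Lemma \ref{convex} we may average $P_nv^T$ and $P_nv'^T$ with weights proportional to $e^{Th}$ and $e^{Th'}$. Applying $P_n^{-1}$, we get $b''\in\mathcal B$ with
\[
b''+pb''_n\one=(s\vee s')-\max\{h,h'\}\one .
\]
Optimizing over $b$ and $b'$ gives \eqref{trop}.

Let $\mathcal D$ be the set of $s$ for which the polygon through the points $(\rho_n,s_n)$ is convex with slopes in $[-1,0]$. Each such $s$ is a finite maximum of vectors $(C-\tau\rho_n)_n$ with $C\in\R$ and $\tau\in[0,1]$. Lemma \ref{convex} with $t=\tau T$ shows that $V$ is defined at these vectors, hence on $\mathcal D$.

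The set $\mathcal D$ is convex and has an interior point $o$. For $\theta\in(0,1)$, the function
\[
s\mapsto V(\theta o+(1-\theta)s)/(1-\theta)
\]
is defined within a fixed positive distance of $\mathcal D$. It is nonnegative and again satisfies \eqref{trop}. We rename it $V$ and prove that $V(\omega^+)\ge\Gamma_k$. Letting $\theta\downarrow0$ then gives \eqref{goal}.

\medskip\noindent\emph{The case $\gamma>0$.} For $n\ne k$ and $\epsilon>0$, \eqref{trop} gives $V(s+\epsilon e_n)\ge V(s)+\epsilon$. The points $0$, $\omega$ and $\omega^+$ lie in $\mathcal D$ and have $k$th coordinate zero. Go from $0$ to $\omega^+$, and from $\omega$ to $\omega^+$, by small increases of single coordinates, staying near the straight segments. This gives $V(\omega^+)\ge\sum_n\omega_n^+$ and $V(\omega^+)\ge\sum_n(-\omega_n)^+$, as required.

\medskip\noindent\emph{The case $\gamma<0$.} Put $\beta=-p>0$, $L=q+N\beta$ and $Q(s)=qs_k-\beta V(s)$. Thus $Q(s)\le qs_k$ and $h_n(s)=Q(s)+\beta s_n$. Fix $\delta>0$, and then a small $\epsilon>0$.

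A \emph{position} is a pair $(\xi,\xi')$ of vectors in $\epsilon\mathbb Z^N$, in each of which the coordinates differ by at most $\epsilon$. Let $\bar\xi$ and $\bar\xi'$ be their coordinate averages. To a position we attach
\[
s=(\omega+\xi)\vee\xi',\qquad\psi=L\delta\log\big(e^{\bar\xi/\delta}+e^{\bar\xi'/\delta}\big),\qquad F=Q(s)+\beta\sum_ns_n-\psi .
\]
Each coordinate of $s$ is within $\epsilon$ of that of $(\omega+\bar\xi\one)\vee\bar\xi'\one\in\mathcal D$, so $F$ is defined. We show that from every position one can increase $F$ strictly, by lowering one of the two vectors by $\epsilon\one$ or by some $\epsilon e_n$.

Consider first the two moves that lower $\xi$, or $\xi'$, by $\epsilon\one$. Their two decreases of $\psi$ add up to $L\epsilon+O(\epsilon^2/\delta)$, uniformly in the position. Their two decreases of each $s_n$ add up to at most $\epsilon$. Since $L>N\beta$, for small $\epsilon$ one of these moves strictly increases $\beta\sum_ns_n-\psi$. Say it is the move that lowers $\xi$; the other case is symmetric. Call it $A$, and let $s^A$ be the resulting vector.

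Choose $n$ with $\xi'_n$ maximal. Let $A'$ be the move that lowers $\xi'$ by $\epsilon e_n$. It leads to a position, with vector $s^{A'}$, and it strictly decreases $\psi$. If $s^{A'}=s$, then $A'$ increases $F$. Otherwise $\xi'_n>\omega_n+\xi_n$, so $s^A_n=s_n$ and $s=s^A\vee s^{A'}$. By \eqref{trop},
\[
Q(s^A)\ge Q(s)\qquad\text{or}\qquad Q(s^{A'})+\beta s^{A'}_n\ge Q(s)+\beta s_n .
\]
In the first case $A$ increases $F$ strictly. In the second case $A'$ does, since it changes only the $n$th coordinate of $s$.

Start at $(0,0)$ and keep making such moves. The function $F$ does not change when $\epsilon\one$ is added to both vectors. Up to this shift, only finitely many positions have $|\bar\xi-\bar\xi'|\le\Delta$. So we eventually reach a position with $|\bar\xi-\bar\xi'|>\Delta$. There $s$ is within $\epsilon$ of $\omega+\bar\xi\one$ if $\bar\xi>\bar\xi'$, and of $\bar\xi'\one$ otherwise. By \eqref{omega}, $q\omega_k+\beta\sum_n\omega_n=0$. In both cases, therefore,
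\[
F\le qs_k+\beta\sum_ns_n-L\max\{\bar\xi,\bar\xi'\}\le L\epsilon .
\]
The starting value of $F$ is smaller, so
\[
q\omega_k^+-\beta V(\omega^+)+\beta\sum_n\omega_n^+-L\delta\log2\le L\epsilon .
\]
Let $\epsilon\downarrow0$ and then $\delta\downarrow0$. Since $q\omega_k^+=\beta(-\sum_n\omega_n)^+$, we obtain $V(\omega^+)\ge\Gamma_k$. \hfill$\square$

\subsection{C. Proof of Theorem \ref{two}}
By Theorem \ref{main}(ii) we may assume $T<T^*$. Put $\zeta'=e^{\Delta T}\zeta$. Then $B(\zeta)>0$ and
\begin{equation}\label{window}
\frac{p-1}{p+1}<\zeta<w^*<\zeta'<\frac{p+1}{p-1}.
\end{equation}
The function $B$ is $C^1$. It is affine on $(0,1]$, and $w^{-p}B$ is affine on $[1,\infty)$. Moreover
\[
B''=p(p^2-1)w^{p-2}(1-w)\quad(w>1),\qquad
(w^{-p}B)''=p(p^2-1)w^{-p-2}(w-1)\quad(w<1).
\]
So both $B$ and $w^{-p}B$ are concave.

Let $m$ be the index other than $k$. Put $w(z)=Cz_m/z_k$, with $C>0$ chosen so that $w(\ell(t))$ runs through $[\zeta,\zeta']$ as $t$ runs through $[0,T]$. Take $\Phi(z)=z_k^qB(w(z))/B(\zeta)$. Then $H_k$ and $H_m$ are positive multiples of $z_kB(w(z))$ and $z_kw(z)^{-p}B(w(z))$, so they are concave. Also $\Phi(\ell(t))\ge e^{-q\rho_kt}$, because $B\ge B(\zeta)$ on $[\zeta,\zeta']$. Lemma \ref{bellman} gives $g_k^q\le f_k^qB(w^*)/B(\zeta)$. Hence
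\begin{equation}\label{half}
\mathcal E_k(T)^{-p}\le B(w^*)/B(\zeta).
\end{equation}

For the reverse inequality take $\Psi$ from Lemma \ref{pump}, with $\mathcal A=\mathcal A_T$. For $w\in[\zeta,\zeta']$ let $\psi(w)=\Psi(z)$, where $z_k=1$ and $w(z)=w$. By Lemma \ref{convex} and \eqref{attain}, $1\le\psi\le\mathcal E_k(T)^{-p}<\infty$. By Lemma \ref{pump}, $\psi$ and $w^{-p}\psi$ are concave. Put $D=\psi-B/B(\zeta)$, which is nonnegative at $\zeta$ and $\zeta'$.

Suppose that $\zeta<1$ and $D(1)<0$. The function $D$ is concave on $[\zeta,1]$, and $w^{-p}D$ is concave on $[1,\zeta']$. Since also $\psi$ is concave and $B$ is $C^1$,
\[
pD(1)-\frac{D(1)}{\zeta'-1}\le D'(1+)\le D'(1-)\le\frac{D(1)}{1-\zeta}.
\]
Thus $p\ge\frac1{1-\zeta}+\frac1{\zeta'-1}$. By \eqref{window} the right side exceeds $\frac{p+1}2+\frac{p-1}2=p$, a contradiction.

So in all cases the concave function $w^{-p}D$ is nonnegative at both ends of $[\max\{1,\zeta\},\zeta']$. This interval contains $w^*$, so $D(w^*)\ge0$. Therefore \eqref{half} is an equality, and $B(w^*)=(w^*)^p$ gives the formula. \hfill$\square$

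\subsection{D. Proof of Theorem \ref{BS}}
If $N\gamma\le1$, no rates are ruinous, by Theorem \ref{main}(i). Let $N\gamma>1$. Let $\mathcal A$ be the closure in $(0,\infty)^N$ of the set of vectors $f(0,i)$ arising from markets with the given coefficients. The construction in Lemma \ref{convex}, with these coefficients in the new regime, shows that each $P_n\mathcal A$ is convex. For a single regime in which self $n$ decides, \eqref{vector} gives $P_nf(0)=(Y_{mn})_m$. So the columns of $Y$ lie in the cone $K$. The commitment values are the same in all these markets. By Lemma \ref{pump}, it suffices to verify \eqref{share} for positive multiples of the columns.

(i) Take $\rho_n=a+M^n$ and $v^n_m=M^{n/2}Y_{mn}$. As $M\to\infty$ we have $Y_{mn}\sim(M^m+pM^n)^{-1}$. Hence, for $m\ne n$,
\[
\frac{v^n_m}{v^m_m}\sim\frac{qM^{(m+n)/2}}{M^m+pM^n}\to0 .
\]
The left side of \eqref{share} therefore tends to $N\gamma>1$.

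(ii) Let $R^2$ be the left side of \eqref{cross}, with $R>0$. Take $v^1_m=\sqrt{Y_{12}Y_{22}}\,Y_{m1}$ and $v^2_m=\sqrt{Y_{11}Y_{21}}\,Y_{m2}$. Then $v^1_1/v^2_1=v^2_2/v^1_2=R$. So \eqref{share} reads $2\gamma R\ge R+1$, which is \eqref{cross}.

If $\rho_1<a<\rho_2$, then $\kappa_{11}<0<\kappa_{22}$. The numbers $\kappa_{12}$ and $\kappa_{21}$ lie strictly between these two and have the same sum. As $T\to\infty$, $T^{-1}\log Y_{mn}\to(-\kappa_{mn})^+$. The function $(-\kappa)^+$ lies strictly below its chord on $(\kappa_{11},\kappa_{22})$, so $R\to\infty$. \hfill$\square$

\subsection{E. Proofs of Lemma \ref{noins} and Corollary \ref{harm}}
We work without insurance and drop the superscript $\circ$. In regime $i$ put $n=\nu(i)$ and $\theta=e^{\rho_nt}f_n/(e^{\rho_Nt}f_N)$. By \eqref{ratio}, $1\le\theta\le e^{\Delta T}$. Since $\bar c=(\theta e^{\rho_Nt}f_N)^{-q}$, equation \eqref{lin} reads
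\[
\partial_tf_N+af_N+\sum_j\lambda_{ij}f_N(t,j)+e^{-q\rho_Nt}f_N^{-p}\,\theta^{-q}(\theta-\gamma)=0 .
\]
For either sign of $\gamma$,
\[
\theta^{-q}(\theta-\gamma)/\gamma\ge\theta^{-p}/p\ge e^{-p\Delta T}/p .
\]
Also, for a positive vector $\phi$,
\[
\sup_{u:\,y=1}\frac1\gamma\mathcal H_i^{\rho_N}(t,\phi,u)=\frac1\gamma\Big(a\phi_i+\sum_j\lambda_{ij}\phi_j\Big)+\frac1pe^{-q\rho_Nt}\phi_i^{-p}.
\]
Take $\phi=e^{\gamma\Delta T}f_N$. The three displays show that the integrand in \eqref{ito} is nonpositive for every strategy. So is the terminal term. Hence $g_NU(x)\le f_NU(e^{\Delta T}x)$ at time $0$, that is, $(f_N/g_N)^{1/\gamma}\ge e^{-\Delta T}$. By \eqref{ratio}, both $f_k/f_N$ and $g_k/g_N$ lie in $[1,e^{\Delta T}]$. This proves the lemma.

Along a sequence defining $v\in\mathcal A_T$ we have $g_k^\circ\to1$. The lemma therefore gives
\[
\mathcal I_k(T)\le v_k^{1/\gamma}\,e^{(1+1/|\gamma|)\Delta T}.
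\]
The first and last claims of the corollary now follow from Step 3 of Appendix B and from \eqref{goal}. In the markets of Theorem \ref{BS} we have $g_k^\circ=g_k$, so the lemma gives the second claim as well. \hfill$\square$

\end{document}
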